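\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Pipelined Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding protects training on $n$ workers against $s$ stragglers by having every worker process $c=s+1$ dataset partitions per update. The pipelined gradient coding of Su and Li lowers this to one partition per step. For condition number $\kappa$, its best guarantee is of order $nc\kappa\ln(1/\epsilon)$ steps, and it assumes statistically identical partitions and a bound on the error caused by staleness. In this paper, we find the optimal convergence rate under the same storage, computation, and upload budget per worker, without these assumptions. With cyclic repetition (CR) and any $s\le n/2$, our randomized scheme needs only $O(\sqrt\kappa\ln(1/\epsilon)+\ln c)$ expected steps, even if an adversary selects the stragglers based on the entire past. For every $s<n$, the optimal number of steps per constant-factor error reduction is $\Theta(\sqrt\kappa+\ell/\ln(1+\sqrt{n/\kappa}))$, where $\ell=n/(n-s)$ for CR and $\ell=c$ for fractional repetition (FR). The lower bounds hold for all randomized gradient-based schemes. They show that CR is optimal among all placements, and that FR, as well as CR with any fixed schedule, can be slower by a factor of order $\sqrt n$.
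\end{abstract}

\section{Introduction}

Large models are usually trained by splitting a dataset into $n$ partitions and letting $n$ \emph{workers} compute gradients for a \emph{master}. A master that waits for everyone runs at the pace of the slowest workers, the \emph{stragglers}. A master that ignores them may never see part of the data, because the same workers can remain slow for a long time~\cite{dsag}.

Gradient coding (GC)~\cite{tandon} stores every partition on $c=s+1$ workers, so that any $n-s$ replies determine the full gradient. Its two standard placements are fractional repetition (FR) and cyclic repetition (CR). In both, an update costs each worker $c$ gradient evaluations.

Su and Li~\cite{suli} introduced pipelined gradient coding (PGC), in which a worker evaluates one partition per step and reuses old gradients for the others. For a loss with condition number $\kappa$, their theorems bound the number of steps per constant-factor error reduction by $O(n^2\kappa/(1-\gamma))$ for FR and $O(nc\kappa/(1-\gamma))$ for CR. Here $\gamma<1$ is an assumed bound on the relative error due to staleness. The theorems also require every partition to give an unbiased estimate of the \emph{full} gradient, and the CR analysis requires all workers to straggle with equal probability. Meanwhile, ordinary GC with Nesterov's method needs $O(c\sqrt\kappa)$ evaluations per worker for the same reduction. These guarantees therefore leave open whether the factor $c$ can be removed from the total training time, and not just from the time per step.

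In this paper, we show that it can. We propose randomized PGC (RPGC), in which each worker evaluates one random partition from a list announced by the master, and the master decodes the replies against stale gradients. The partitions may have different losses, the stragglers may be chosen adaptively, and no bound on the staleness error is assumed. Define
\begin{equation}
Q(\ell)=\sqrt\kappa+\frac{\ell}{\Lambda},\qquad
\Lambda=\ln\big(1+\sqrt{n/\kappa}\big).
\label{eq:Q}
\end{equation}
Our main result, Theorem~\ref{thm:CR}, is that RPGC with CR needs $O(Q(\frac{n}{n-s}))$ steps per constant-factor error reduction. For $s\le n/2$ this is $O(\sqrt\kappa)$, the rate of accelerated gradient descent with no stragglers at all.

We design RPGC for FR as well, where it needs $O(Q(c))$ steps (Theorem~\ref{thm:FR}), and we prove that both rates are optimal up to universal constants (Theorem~\ref{thm:lower}). The lower bound that matches CR applies even to $n-s$ reliable workers that each store the whole dataset. We also prove that a fixed schedule on CR, such as the rotation of PGC, cannot improve on the rate of FR.

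\section{Related Work}

Exact gradient codes have been built from cyclic MDS codes~\cite{raviv}, with shorter messages~\cite{ye}, and with binary coefficients~\cite{bcgc}. They all evaluate each partition at least $s+1$ times per update. Approximate and stochastic codes~\cite{charles,bitar} reduce this load and accept an error in the gradient. Charles \emph{et al.}~\cite{charles} observed in that setting that FR is vulnerable to adversarial stragglers. Other schemes shorten the computation of a single gradient through random placement~\cite{bcc}, scheduling of uncoded tasks~\cite{amiri}, or feedback about the progress of the workers~\cite{partial}. Letting processors pick random unfinished tasks is a classical strategy for the Do-All problem~\cite{doall}. We analyze it when each worker can reach only an arc of the tasks.

A second line of work reuses stale gradients. With exact gradients, PGC-FR is an incremental aggregated gradient method~\cite{blatt}, for which $O(c\kappa)$ steps per constant-factor reduction are known~\cite{vanli}. DSAG~\cite{dsag} keeps a gradient table at the master, as we do, but comes without a convergence proof. The recent DREAM method~\cite{dream} accelerates gradient descent under a fixed delay. For a delay of order $c$ and large $\kappa$, it needs order $c\sqrt\kappa$ steps, so the factor $c$ remains.

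Our update rule comes from finite-sum optimization. It uses the control variates of SVRG~\cite{svrg} and is a variant of mini-batch Katyusha~\cite{katyusha}, whose coupling argument we follow. The logarithmic gain for $\kappa\ll n$ is due to Hannah \emph{et al.}~\cite{hannah}; see also~\cite{vrada}. We absorb relative noise as Vaswani \emph{et al.}~\cite{vaswani} do. Their method already attains $O(\sqrt\kappa)$ if all partitions are statistically identical, since stragglers can then be ignored. Our FR upper bound is an adaptation of these techniques. The new ingredients are the two CR procedures of Section~\ref{sec:CR}, which supply accurate unbiased gradients although an adversary controls who replies.

Our lower bounds use Nesterov's chain~\cite{nesterov}, with the random rotation and flattened links of Woodworth and Srebro~\cite{ws}. Splitting the links among the summands appears in~\cite{xie}, and weakening an end link in~\cite{carmon}. For $s=n-1$, the bounds reduce to the known complexity of finite sums~\cite{ws,hannah}.

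\section{Preliminary and Motivation}
\label{sec:model}

Let $F_i:\mathbb R^p\to\mathbb R$ be the loss on partition $D_i$, and let $F=\frac1n\sum_{i=0}^{n-1}F_i$. Throughout, each $F_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\lambda$-strongly convex, and $\kappa=L/\lambda$. We write $\beta^*$ for the minimizer of $F$ and $\Delta(\beta)=F(\beta)-F(\beta^*)$. Nothing is assumed about the similarity of the $F_i$.

Fix $0\le s<n$, and let $c=s+1$ and $b=n-s$. Worker $W_j$ stores the partitions with indices in $I_j$. In FR, $c$ divides $n$ and $I_j=c\lfloor j/c\rfloor+\{0,\dots,s\}$. In CR, $I_j=j+\{0,\dots,s\}$ modulo $n$. In both, every partition has $c$ \emph{holders}.

A \emph{step} has three stages.
\begin{enumerate}
\item The master broadcasts a point and instructions.
\item An adversary selects a set $S$ of at most $s$ stragglers. It knows the losses, the scheme, the entire past, and the broadcast, but not the random draws that the workers are about to make.
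\item Each worker outside $S$ evaluates at most one of its partitions and uploads the resulting vector and its index. An idle worker sends an empty reply, so the master learns $S$.
\end{enumerate}
Every fixed sequence of straggler sets is covered, including permanent failures. We never rely on a straggler finishing its work.

An evaluation of $D_i$ at $\beta$ returns $\nabla F_i(\beta)+\zeta$. Given the past, $S$, and the selected partitions, the noise vectors of a step are independent, have mean zero, and satisfy
\[
\E\|\zeta\|^2\le\xi\|\nabla F(\beta)\|^2,\qquad \xi\in[0,1].
\]
Exact gradients correspond to $\xi=0$. The setting of~\cite{suli}, with its noise conditions read conditionally on the past, is the special case $F_i=F$.

A scheme knows $n,s,L,\lambda$ and starts at $\beta^{(0)}$. It is \emph{$\epsilon$-accurate}, for $0<\epsilon<1$, if its output $\hat\beta$ satisfies $\E\Delta(\hat\beta)\le\epsilon\Delta(\beta^{(0)})$ for every dimension, instance, and adversary. Its \emph{cost} is its worst-case expected number of steps.

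GC spends $c$ evaluations on every partition because any partition might lose $s$ holders. In FR, the $c$ partitions of a group can indeed lose the same $s$ holders, leaving one worker to serve them all. In CR, the sets of holders are shifted copies of one another, so few partitions can be short of holders at once. Once the master sees which ones they are, it can direct their holders to them.

\section{Randomized Pipelining with \\ Fractional Repetition}
\label{sec:FR}

We begin with FR, and introduce the sampling step and update rule that both placements share.

\subsection{Coding Scheme}

The master keeps a snapshot $w$ and a table $h_0,\dots,h_{n-1}$, where $h_i$ is an evaluation of $D_i$ at $w$. A \emph{refresh} rebuilds this table. It keeps the first evaluation received for each partition, breaking ties by worker index. An \emph{estimate} uses the table to produce an approximation $\hat g$ of $\nabla F(y)$ at a new point $y$.

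In a \emph{sampling step on $R$}, the master broadcasts a point $y$ and an index set $R$. Each non-straggler $W_j$ with $I_j\cap R\ne\emptyset$ independently draws $i_j$ uniformly from $I_j\cap R$, and uploads its evaluation $g_j$ of $D_{i_j}$ at $y$. The expected number of received copies of $i\in R$ is
\begin{equation}
\rho_i=\sum_{j\notin S:\,i\in I_j}\frac1{|I_j\cap R|}\ \ge\ \frac1{\min\{c,|R|\}},
\label{eq:rho}
\end{equation}
because some holder replies. The master can compute $\rho_i$ from $S$. For $B\subseteq R$, it decodes
\[
U(B)=\frac1n\sum_{j\notin S:\,i_j\in B}\frac{g_j-h_{i_j}}{\rho_{i_j}}.
\]

In RPGC-FR, a refresh takes $c$ steps, in which the workers of each group go through their partitions in the same order. An estimate is one sampling step on $R=\{0,\dots,n-1\}$, with $\hat g=\frac1n\sum_ih_i+U(R)$.

The update rule has a parameter $\ell\ge1$, which equals $c$ for FR. Let $a=1+\ell/\sqrt n$ and
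\begin{gather*}
\eta=\frac1{6aL},\qquad\theta=\frac1{6a\sqrt\kappa},\qquad\tau=\frac2{3a\sqrt n},\\
\alpha=1-\frac\theta2,\qquad r=1+\frac\theta{2\tau}=1+\frac18\sqrt{n/\kappa}.
\end{gather*}
Then $\theta\le\frac16$, $\tau\le\frac13$, and $\alpha r\ge1$. Let $m\ge1$ be the largest integer with $\alpha^{-m}\le r$, and let $\Gamma=\sum_{j=1}^m\alpha^{-j}$.

Starting from $x_0=z_0=w=\beta^{(0)}$, training proceeds in epochs of $m$ iterations. Each epoch opens with a refresh at $w$. Iteration $k$ forms $y_k$, obtains an estimate $\hat g_k$ at $y_k$, and updates:
\begin{equation}
\begin{aligned}
y_k&=\frac{\theta(1-\theta)z_k+\tau w+(1-\theta-\tau)x_k}{1-\theta^2},\\
x_{k+1}&=y_k-\eta\hat g_k,\\
z_{k+1}&=(1-\theta)z_k+\theta y_k-\tfrac\theta\lambda\hat g_k.
\end{aligned}
\label{eq:update}
\end{equation}
An epoch that began at iteration $k_0$ closes by setting $w=\Gamma^{-1}\sum_{j=0}^{m-1}\alpha^{-j-1}x_{k_0+j}$.

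\subsection{Convergence Analysis}

Two lemmas lead to Theorem~\ref{thm:FR}. For a point $y$, let
\[
e_i=\|\nabla F_i(y)-h_i\|^2+\xi\|\nabla F(y)\|^2 .
\]

\begin{lemma}
\label{lem:sample}
In a sampling step on $R$ with either placement, let $B\subseteq R$ be determined by the past and $S$. Conditionally on the past and $S$,
\begin{align*}
\E U(B)&=\frac1n\sum_{i\in B}(\nabla F_i(y)-h_i),\\
\E\|U(B)-\E U(B)\|^2&\le\frac1{n^2}\sum_{i\in B}\frac{e_i}{\rho_i}.
\end{align*}
\end{lemma}

Lemma~\ref{lem:sample} gives unbiasedness for each straggler set separately. The adversary influences only the variance, through the decoding coefficients $1/\rho_i$.

\begin{lemma}
\label{lem:acc}
Suppose that, conditionally on the past:
\begin{enumerate}
\item[(i)] a refresh takes at most $H=8(\ell+\ln c)$ expected steps;
\item[(ii)] an estimate takes at most two steps, has mean $\nabla F(y)$, and has variance at most $\frac vn\sum_ie_i$, where $v=\min\{1,2(\ell+\sqrt n)/n\}$.
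\end{enumerate}
Then $\E\Delta(x_k)\le3\alpha^k\Delta(\beta^{(0)})$ for all $k$. Returning $x_k$ for $k=\lceil\frac2\theta\ln\frac3\epsilon\rceil$ is $\epsilon$-accurate, with cost at most $H+804\,Q(\ell)\ln\frac3\epsilon$.
\end{lemma}

Lemma~\ref{lem:acc} needs no assumption on staleness. The term $\tau w$ in~\eqref{eq:update} offsets the error of the stale table, however far $y_k$ is from $w$.

\begin{theorem}
\label{thm:FR}
For every adversary and every $k$, RPGC-FR satisfies
\[
\E\Delta(x_k)\le3\Big(1-\frac1{12(1+c/\sqrt n)\sqrt\kappa}\Big)^k\Delta(\beta^{(0)}).
\]
It yields an $\epsilon$-accurate scheme of cost $O(c+Q(c)\ln\frac3\epsilon)$.
\end{theorem}

All constants hidden in $O$, $\Omega$, and $\Theta$ in this paper are universal. Appendices~\ref{app:sample}--\ref{app:FR} prove the three statements above.

\section{Randomized Pipelining with \\ Cyclic Repetition}
\label{sec:CR}

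\subsection{Motivation}

The FR estimate can be run on CR, but its worst case does not improve. If $W_1,\dots,W_s$ straggle, then $W_0$ is the only remaining holder of $D_s$, and the decoding coefficient of $D_s$ is $c$. Theorem~\ref{thm:lower} will show that no schedule fixed in advance avoids the resulting slowdown.

We therefore add a second step for the partitions with large coefficients. The adversary may move the stragglers before that step. However, if the list $R$ of these partitions is short, then~\eqref{eq:rho} bounds the new coefficients by $|R|$ whatever the new straggler set is.

\subsection{Coding Scheme}

RPGC-CR uses the update rule~\eqref{eq:update} with $\ell=n/b$.

\textbf{Estimate.} The master first runs a sampling step at $y$ on all partitions. Let $m_i$ be the number of holders of $D_i$ that replied, and define the set of \emph{exposed} partitions
\[
X=\{i:m_i<\mu\},\qquad \mu=\tfrac12\min\{\sqrt c,\,b\}.
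\]
From this step it decodes $U_1=U(\{0,\dots,n-1\}\setminus X)$. If $X\ne\emptyset$, it runs a second sampling step at $y$, on $R=X$, and decodes $U_2=U(X)$ with the coefficients of that step. Otherwise $U_2=0$. The estimate is
\[
\hat g=\frac1n\sum_{i=0}^{n-1}h_i+U_1+U_2 .
\]

\textbf{Refresh.} In the first step, $W_j$ evaluates $D_j$ at $w$, which leaves at most $s$ partitions missing. The master then repeats sampling steps at $w$, each on the set of partitions still missing, until the table is complete.

\subsection{Convergence Analysis}

The next two lemmas verify the conditions of Lemma~\ref{lem:acc}.

\begin{lemma}
\label{lem:estimate}
For every straggler set, $|X|\le2\sqrt c$. For every adversary, the estimate of RPGC-CR satisfies condition (ii) of Lemma~\ref{lem:acc} with $\ell=n/b$.
\end{lemma}

For $s\le n/2$, one round of feedback thus reduces the largest decoding coefficient from $c$ to $O(\sqrt c)$.

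\begin{lemma}
\label{lem:refresh}
Under CR, for every $R$ and every straggler set, a sampling step on $R$ delivers at least $\frac17\min\{|R|,b\}$ distinct partitions in expectation. Consequently, a refresh takes at most $8(n/b+\ln c)$ expected steps against every adversary.
\end{lemma}

No assignment can deliver more than $\min\{|R|,b\}$ partitions when $s$ workers straggle. Independent uniform draws are therefore within a factor of $7$ of a master that knows the stragglers beforehand.

\begin{theorem}
\label{thm:CR}
Let $0\le s<n$ and $\ell=n/(n-s)$. For every adversary and every $k$, RPGC-CR satisfies
\[
\E\Delta(x_k)\le3\Big(1-\frac1{12(1+\ell/\sqrt n)\sqrt\kappa}\Big)^k\Delta(\beta^{(0)}).
\]
It yields an $\epsilon$-accurate scheme whose cost, including all refreshes, is
\[
O\Big(\ell+\ln c+Q(\ell)\ln\frac3\epsilon\Big).
\]
If $s\le n/2$, the cost is $O(\sqrt\kappa\ln\frac3\epsilon+\ln c)$.
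\end{theorem}

Up to half of the workers can therefore straggle in every step at the price of a constant factor and an additive logarithm. The proofs are in Appendices~\ref{app:estimate}--\ref{app:CR}.

\section{Evaluation}

We evaluate RPGC analytically, first against all possible schemes and then against earlier guarantees.

\subsection{Lower Bounds}

For the lower bounds we admit a wider class of schemes. In each step, every worker may evaluate one stored partition at a point of its own. Between steps, the master and the non-stragglers may exchange messages of any length and content. Memory and shared randomness are unlimited, and the losses are accessed only through these evaluations. A scheme has a \emph{fixed schedule} if the index evaluated by each worker in each step depends only on the random seed. The rotation of PGC is an example.

\begin{theorem}
\label{thm:lower}
Let $\kappa\ge2$ and $\epsilon\le1/100$. Every $\epsilon$-accurate scheme has cost $\Omega(\ell+Q(\ell)\ln\frac1\epsilon)$ in each of the following cases:
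\begin{enumerate}
\item[(a)] any placement, with $\ell=n/(n-s)$;
\item[(b)] FR, with $\ell=c$;
\item[(c)] CR with a fixed schedule, with $\ell=c$.
\end{enumerate}
This holds even for exact gradients and a straggler set that never changes.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this range of $\kappa$ and $\epsilon$, Theorem~\ref{thm:FR} is tight. Theorem~\ref{thm:CR} is tight up to the additive $\ln c$, which is absorbed once $\epsilon\le1/c$. Since surviving $s$ permanent stragglers requires $s+1$ copies of every partition, CR attains the best rate of any placement with the least possible storage.

\subsection{Comparison}

\begin{table}[t]
\centering
\caption{Steps per constant-factor error reduction, for $s\le n/2$ and $\kappa\ge\max\{n,2\}$}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Scheme & Steps\\
\hline
PGC-FR~\cite{suli}, $F_i=F$ & $O(n^2\kappa/(1-\gamma))$\\
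PGC-CR~\cite{suli}, $F_i=F$ & $O(nc\kappa/(1-\gamma))$\\
PGC-FR via~\cite{vanli}, $\xi=0$ & $O(c\kappa)$\\
GC with acceleration~\cite{tandon,nesterov}, $\xi=0$ & $O(c\sqrt\kappa)$\\
\hline
Best on FR (RPGC-FR) & $\Theta((1+c/\sqrt n)\sqrt\kappa)$\\
Any fixed schedule on CR & $\Omega((1+c/\sqrt n)\sqrt\kappa)$\\
Best on any placement (RPGC-CR) & $\Theta(\sqrt\kappa)$\\
\hline
\end{tabular}
\end{table}

\textbf{Convergence.} Table~\ref{tab:compare} lists the bounds for ill-conditioned problems, counting one GC update as $c$ steps. At $c=n/2$, RPGC-CR is faster by a factor of order $\sqrt n$ than every scheme on FR and every fixed schedule on CR. Outside the range of the table, we still have $Q(n/b)\le Q(c)=O(c\sqrt\kappa)$. Su and Li observed experimentally that their CR scheme converges faster than their FR scheme. Our results do not explain that observation, but they establish a worst-case separation between the placements themselves.

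\textbf{Overhead.} As in PGC, a worker stores $c$ partitions, evaluates at most one per step, and uploads at most one vector. The $c$ stale gradients per worker are replaced by one table of $n$ gradients at the master. The feedback is a list of $O(c)$ indices. We have not optimized the constants or run experiments.

\section{Conclusion}

We determined the optimal convergence rate of straggler-tolerant training with one partition per worker per step. With random sampling and a little feedback, CR matches $n-s$ reliable workers holding all the data, while FR and fixed schedules in general do not. It remains open whether the additive $\ln c$ is necessary, and what rate CR permits if the adversary also sees the current random draws.

\appendices

\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}

Let $\delta_i=\nabla F_i(y)-h_i$. Split $nU(B)$ into the sum of the vectors $\mathbf 1\{i_j\in B\}\delta_{i_j}/\rho_{i_j}$ and the corresponding sum of noise vectors. By~\eqref{eq:rho}, $\sum_{j\notin S}\Pr[i_j=i]=\rho_i$. The first sum therefore has mean $\sum_{i\in B}\delta_i$. Its terms are independent, so its variance is at most the sum of their second moments, which is $\sum_{i\in B}\|\delta_i\|^2/\rho_i$.

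Given all the draws, the noise vectors are independent and centered. The second sum thus has mean zero, is uncorrelated with the first, and has second moment at most $\sum_{i\in B}\xi\|\nabla F(y)\|^2/\rho_i$. Adding the two bounds and dividing by $n^2$ proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:acc}}
\label{app:acc}

Fix an iteration, drop the index $k$, and mark the next iterates by $+$. Let $G=\nabla F(y)$ and
\[
\mathcal D=F(w)-F(y)-\langle G,w-y\rangle\ge0 .
\]
All second moments below are finite, by induction on $k$.

\emph{Second moment.} A convex function $f$ with an $L$-Lipschitz gradient satisfies~\cite[Theorem~2.1.5]{nesterov}
\[
\tfrac1{2L}\|\nabla f(w)-\nabla f(y)\|^2\le f(w)-f(y)-\langle\nabla f(y),w-y\rangle.
\]
Applying this to each $F_i$ and to $F$ gives
\begin{gather*}
\tfrac1n\textstyle\sum_i\|\nabla F_i(w)-\nabla F_i(y)\|^2\le2L\mathcal D,\\
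\|\nabla F(w)\|^2\le2\|G\|^2+4L\mathcal D .
\end{gather*}
Whether an evaluation is kept as $h_i$ is decided before its noise is drawn. Hence $\E\|h_i-\nabla F_i(w)\|^2\le\E\|\nabla F(w)\|^2$, and
\begin{align*}
\tfrac1n\textstyle\sum_i\E e_i&\le\E\big[4L\mathcal D+2\|\nabla F(w)\|^2+\|G\|^2\big]\\
&\le\E\big[12L\mathcal D+5\|G\|^2\big].
\end{align*}
By (ii) and $v\le1$, we get $\E\|\hat g\|^2\le\E[6\|G\|^2+12vL\mathcal D]$. We have $6L\eta^2\le\eta$. Also $v\le2a/\sqrt n$, so $12vL^2\eta^2=v/(3a^2)\le\tau$. Therefore
\begin{equation}
L\eta^2\,\E\|\hat g\|^2\le\E\big[\eta\|G\|^2+\tau\mathcal D\big].
\label{eq:second}
\end{equation}

\emph{One iteration.} Smoothness and conditional unbiasedness give
\begin{equation}
\E\Delta(x^+)\le\E\big[\Delta(y)-\eta\|G\|^2+\tfrac{L\eta^2}2\|\hat g\|^2\big].
\label{eq:descent}
\end{equation}
Let $Z(z)=\frac\lambda2\|z-\beta^*\|^2$ and $\bar z=(1-\theta)z+\theta y$. Since $\theta^2/\lambda=L\eta^2$,
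\[
\E Z(z^+)=\E\big[Z(\bar z)-\theta\langle G,\bar z-\beta^*\rangle+\tfrac{L\eta^2}2\|\hat g\|^2\big].
\]
Convexity gives $Z(\bar z)\le(1-\theta)Z(z)+\theta Z(y)$. Strong convexity gives $\langle G,y-\beta^*\rangle\ge\Delta(y)+Z(y)$. With $\bar z-y=(1-\theta)(z-y)$, we obtain
\begin{align}
\E Z(z^+)\le\E\big[&(1-\theta)Z(z)-\theta\Delta(y)+\tfrac{L\eta^2}2\|\hat g\|^2\notag\\
&-\theta(1-\theta)\langle G,z-y\rangle\big].
\label{eq:mirror}
\end{align}
By the definition of $y$ and the convexity of $F$,
\begin{align*}
&-\theta(1-\theta)\langle G,z-y\rangle\\
&\quad=\tau\langle G,w-y\rangle+(1-\theta-\tau)\langle G,x-y\rangle\\
&\quad\le\tau\Delta(w)-\tau\mathcal D+(1-\theta-\tau)\Delta(x)-(1-\theta)\Delta(y).
\end{align*}
Insert this into~\eqref{eq:mirror} and add~\eqref{eq:descent}. The terms in $\Delta(y)$ cancel, and by~\eqref{eq:second} the terms in $\hat g$, $G$, and $\mathcal D$ have a non-positive sum. Write $A_k=\E\Delta(x_k)$ and $P_k=A_k+\E Z(z_k)$. Then
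\begin{align}
P_{k+1}&\le(1-\theta)P_k-\tau A_k+\tau\E\Delta(w)\notag\\
&\le\alpha P_k-r\tau A_k+\tau\E\Delta(w),
\label{eq:one}
\end{align}
where the second line uses $P_k\ge A_k$ and $r\tau=\tau+\theta/2$.

\emph{One epoch.} For an epoch starting at $k_0$, let $V=P_{k_0}+\tau\Gamma\,\E\Delta(w)$. Multiply~\eqref{eq:one} at $k=k_0+j$ by $\alpha^{-j-1}$ and sum over $j<J$. For $0\le J\le m$ this gives
\begin{equation}
\alpha^{-J}P_{k_0+J}+r\tau\sum_{j=0}^{J-1}\alpha^{-j-1}A_{k_0+j}\le V.
\label{eq:epoch}
\end{equation}
For $J=m$, Jensen's inequality shows that the sum is at least $\Gamma\,\E\Delta(w^+)$, where $w^+$ is the next snapshot. As $r\ge\alpha^{-m}$, the next epoch has $V^+\le\alpha^mV$. Moreover,
\[
\tau\Gamma=\tfrac{2\tau}\theta(\alpha^{-m}-1)\le\tfrac{2\tau}\theta(r-1)=1
\]
and $Z(\beta^{(0)})\le\Delta(\beta^{(0)})$, so the first epoch has $V\le3\Delta(\beta^{(0)})$. Now~\eqref{eq:epoch} yields $A_k\le3\alpha^k\Delta(\beta^{(0)})$ for every $k$.

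\emph{Cost.} The choice $k=\lceil\frac2\theta\ln\frac3\epsilon\rceil\le\frac3\theta\ln\frac3\epsilon$ gives $3\alpha^k\le\epsilon$. Since $\ln(1/\alpha)\le\theta$, the maximality of $m$ gives $m\ge\frac{m+1}2\ge\frac{\ln r}{2\theta}$. The expected number of steps is at most
\[
2k+H\lceil k/m\rceil\le H+\Big(\frac6\theta+\frac{6H}{\ln r}\Big)\ln\frac3\epsilon .
\]
From $\Lambda\le\sqrt{n/\kappa}$ we get $1/\theta=6\sqrt\kappa+6\ell\sqrt{\kappa/n}\le6Q(\ell)$. Concavity of $\ln(1+\cdot)$ gives
\begin{equation}
\ln r\ge\frac\Lambda8,\qquad\Lambda\ge\frac{\ln(1+\sqrt n)}{\sqrt\kappa}\ge\frac{\ln c}{2\sqrt\kappa}.
\label{eq:Lambda}
\end{equation}
Thus $H/\ln r\le64(\ell/\Lambda+2\sqrt\kappa)\le128Q(\ell)$. The cost is at most $H+(36+768)Q(\ell)\ln\frac3\epsilon$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:FR}}
\label{app:FR}

Every group has a non-straggler in every step, so a refresh ends after $c$ steps. By~\eqref{eq:rho} and Lemma~\ref{lem:sample}, the estimate is unbiased with variance at most $\frac c{n^2}\sum_ie_i$. Since $c\le n$, both conditions of Lemma~\ref{lem:acc} hold with $\ell=c$. The theorem follows from that lemma and $\ln c\le c$. \hfill$\blacksquare$

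\section{Proof of Lemma~\ref{lem:estimate}}
\label{app:estimate}

The holders of $D_i$ form the arc $i-\{0,\dots,s\}$ of $\mathbb Z_n$. Let $i,i'\in X$ be at cyclic distance $d$, with $1\le d\le n/2$. The union of their arcs has $c+\min\{d,c,n-c\}$ workers, of which at most $c-1$ straggle. Hence
\[
2\mu>m_i+m_{i'}\ge\min\{d+1,\ c+1,\ b\}.
\]
As $2\mu\le\min\{c+1,b\}$, this forces $d<2\mu-1$. So all of $X$ lies within distance $2\mu-1$ of any one of its elements, and $|X|\le4\mu-1\le2\sqrt c$.

For $i\notin X$, the first step has $1/\rho_i=c/m_i$, which is at most $c$ and at most $c/\mu=2\max\{\sqrt c,c/b\}$. For $i\in X$, the second step has $1/\rho_i\le\min\{c,2\sqrt c\}$ by~\eqref{eq:rho}, whatever its straggler set is. Every coefficient used is therefore at most $\min\{n,2(\sqrt n+n/b)\}=nv$.

Condition on the past and on the first straggler set, which fixes $X$. By Lemma~\ref{lem:sample}, the error
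\[
U_1-\tfrac1n\textstyle\sum_{i\notin X}(\nabla F_i(y)-h_i)
\]
has mean zero and second moment at most $\frac vn\sum_{i\notin X}e_i$. Now condition also on the outcome of the first step and on the second straggler set. The analogous error of $U_2$ has mean zero and second moment at most $\frac vn\sum_{i\in X}e_i$. In particular, the two errors are uncorrelated. Their sum is $\hat g-\nabla F(y)$, which proves (ii). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:refresh}}
\label{app:refresh}

Fix $S$ and a nonempty $R$, and let $\nu=\min\{|R|,b\}$.

\emph{A matching.} A nonempty proper subset $B$ of $\mathbb Z_n$ satisfies $|B\cup(B-1)|\ge|B|+1$. Applying this $s$ times shows that a nonempty set $A$ of partitions has at least $\min\{n,|A|+s\}$ holders. At least $\min\{b,|A|\}$ of them are outside $S$. By Hall's theorem, any $\nu$ partitions of $R$ can be matched to distinct non-straggling holders. Fix such a matching. Let $\mathcal M$ be its set of workers, and let $\pi(j)$ be the partition matched to $j\in\mathcal M$.

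\emph{Collisions.} Give $R$ its cyclic order. Each $R_j=I_j\cap R$ is a run of $d_j$ consecutive elements of $R$ that contains $\pi(j)$. Sort $\mathcal M$ by non-decreasing $d_j$. If $j'$ precedes $j$, then
\[
\Pr[i_j=i_{j'}]=\frac{|R_j\cap R_{j'}|}{d_jd_{j'}}\le\frac1{d_j}.
\]
This probability is zero unless the two runs meet. If they meet, then $d_{j'}\le d_j$ implies that $\pi(j')$ lies in $R_j$ or within $d_j-1$ positions of one of its ends. Since $\pi$ is injective, at most $3d_j$ workers $j'$ qualify. The expected number of unordered pairs in $\mathcal M$ with the same draw is therefore at most $3\nu$.

Let $Y_i$ count the workers of $\mathcal M$ that draw $i$, and let $Y$ count the indices with $Y_i>0$. Then $\sum_iY_i=\nu$ and $\E\sum_iY_i^2\le\nu+6\nu$. By the Cauchy--Schwarz inequality,
\[
\nu^2=\Big(\E\sum_iY_i\mathbf 1\{Y_i>0\}\Big)^2\le7\nu\,\E Y,
\]
so $\E Y\ge\nu/7$.

\emph{Duration.} Let $\Psi(k)=\sum_{j=1}^k1/\min\{j,b\}$. If $k$ partitions are missing, each one delivered lowers $\Psi$ by at least $1/\min\{k,b\}$. Until the refresh ends, every sampling step thus lowers $\Psi$ by at least $1/7$ in expectation, conditionally on the past and the current straggler set. Let $T$ be the number of sampling steps. Summing over the first $t$ of them gives $\E\min\{T,t\}\le7\Psi(s)$, and hence $\E T\le7\Psi(s)$. Finally,
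\[
\Psi(s)\le\sum_{j=1}^s\Big(\frac1j+\frac1b\Big)\le1+\ln c+\frac sb=\frac nb+\ln c .
\]
Adding the first step gives at most $8(n/b+\ln c)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:CR}}
\label{app:CR}

Lemmas~\ref{lem:estimate} and~\ref{lem:refresh} establish the conditions of Lemma~\ref{lem:acc} with $\ell=n/b$, which gives the first two claims. If $s\le n/2$, then $\ell\le2$. By~\eqref{eq:Lambda}, $1/\Lambda\le\sqrt\kappa/\ln2$, so $Q(\ell)\le4\sqrt\kappa$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We build a random instance whose directions can be discovered only one at a time. The construction is used twice, with $(\nu,\ell')=(1,1)$ and with $(\nu,\ell')=(n,\ell)$. Take $\beta^{(0)}=0$. Symbols introduced in this appendix are local to it.

\emph{1) The instance.} Let $\bar\lambda=5\lambda/4$ and $\omega=L/(16\nu)$. Define $q\in(0,1)$ by
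\begin{equation}
\bar\lambda q=\omega(1-q)^2 .
\label{eq:q}
\end{equation}
Then $q^{-1/2}=q^{1/2}+\sqrt{20\nu/\kappa}\le1+5\sqrt{\nu/\kappa}$, so
\begin{equation}
\ln(1/q)\le10\ln\big(1+\sqrt{\nu/\kappa}\big).
\label{eq:logq}
\end{equation}
Let $K\ge0$ be the largest integer with $q^{2K}>48\epsilon$. Choose $N\ge K+2$ with $q^{2(N-K)}\le\frac12$. We will fix a small $\delta\in(0,1)$ and then a large $p$.

Let $u_1,\dots,u_N$ be a uniformly random orthonormal system in $\mathbb R^p$. Write $x_j=\langle u_j,\beta\rangle$ for $1\le j\le N$, and set $x_0=1+q$, $x_{N+1}=0$, and $M(\beta)=\sqrt{1+\|\beta\|^2}$. For $1\le j\le N+1$, \emph{link} $j$ is
\[
\psi_j(\beta)=\tfrac{\chi_j}2\big(|x_{j-1}-x_j|-\delta M(\beta)\big)_+^2,
\]
where $\chi_1=\chi_{N+1}=1-q$ and all other $\chi_j$ equal $1$. The factor $M(\beta)$ lets us handle queries of unbounded norm.

In the first use of the construction, every link is given to every partition. In the second, every link is given to exactly one partition, chosen in part 5 independently of the $u_j$. Let
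\[
F_i(\beta)=\frac{\bar\lambda}2\|\beta\|^2+\frac L{16}\sum_{j\text{ given to }D_i}\psi_j(\beta).
\]
In both uses, $F=\frac{\bar\lambda}2\|\beta\|^2+\omega\sum_j\psi_j$.

\emph{2) The losses are admissible.} Each $\psi_j$ is the sum of $\frac{\chi_j}2(\phi)_+^2$ over the two smooth functions $\phi=\pm(x_{j-1}-x_j)-\delta M$, at most one of which is positive at any point. Its gradient is locally Lipschitz. Almost everywhere, its Hessian is either zero or $\chi_j(\nabla\phi\nabla\phi^\top+\phi\nabla^2\phi)$ with $0<\phi\le3M$.

Let $d_j=u_{j-1}-u_j$, with $u_0=u_{N+1}=0$. We have $\|d_j\|\le\sqrt2$, $\|\nabla M\|\le1$, and $\|\nabla^2M\|\le1/M$. So in the second case the Hessian differs from $\chi_jd_jd_j^\top$ by at most $2\sqrt2\delta+\delta^2+3\delta\le7\delta$ in operator norm. Also $\sum_jd_jd_j^\top\preceq4I$. If $7\delta(N+1)L/16\le\lambda/4$, then almost everywhere
\[
\lambda I\preceq\nabla^2F_i\preceq\big(\tfrac32\lambda+\tfrac14L\big)I\preceq LI,
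\]
using $\kappa\ge2$. Each $F_i$ is thus $\lambda$-strongly convex with an $L$-Lipschitz gradient.

\emph{3) Undiscovered directions force an error.} Call $\beta$ \emph{$k$-blind} if $|x_j|\le\delta M(\beta)/2$ for all $k<j\le N$. We claim that, for a sufficiently small $\delta$ independent of $p$, every $K$-blind $\beta$ satisfies
\begin{equation}
\Delta(\beta)\ge q^{2K}\Delta(0)/12>0 .
\label{eq:blind}
\end{equation}

For $\delta=0$, $F$ is quadratic with minimizer $\beta^*=\sum_{j=1}^Nq^ju_j$. Indeed, its derivative along $u_j$ at this point is $q^{j-1}(\bar\lambda q-\omega(1-q)^2)$ for every $1\le j\le N$, which vanishes by~\eqref{eq:q}. Let $\Pi$ project onto the span of $u_{K+1},\dots,u_N$. Then
\begin{gather*}
\Delta(0)=-\tfrac12\langle\nabla F(0),\beta^*\rangle=\frac{\bar\lambda q^2(1+q)}{2(1-q)},\\
\|\Pi\beta^*\|^2\ge\frac{q^{2K+2}}{2(1-q^2)}.
\end{gather*}
Hence $\frac\lambda2\|\Pi\beta^*\|^2\ge q^{2K}\Delta(0)/10$ when $\delta=0$.

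For $\delta>0$, $F$ is invariant under reflection through the span of the $u_j$, so its unique minimizer lies in that span. In the coordinates $x_1,\dots,x_N$, the restriction of $F$ to the span does not depend on $p$, the $u_j$, or the assignment of links. As $\delta\to0$, it converges locally uniformly to the quadratic above. The minimizers stay bounded, because $\frac{\bar\lambda}2\|\beta^*\|^2\le F(0)\le2\omega$. So the coordinates of $\beta^*$ and the value $\Delta(0)$ converge to those for $\delta=0$.

A $K$-blind $\beta$ has $\|\Pi\beta\|\le\delta\sqrt N(1+\|\beta^*\|+\|\beta-\beta^*\|)$. Combined with $\|\beta-\beta^*\|\ge\|\Pi\beta^*\|-\|\Pi\beta\|$, this gives
\[
\|\beta-\beta^*\|\ge\frac{\|\Pi\beta^*\|-\delta\sqrt N(1+\|\beta^*\|)}{1+\delta\sqrt N}.
\]
Since $\Delta(\beta)\ge\frac\lambda2\|\beta-\beta^*\|^2$, inequality~\eqref{eq:blind} holds for all small enough $\delta$. Fix such a $\delta$ that also satisfies part 2. Note that $\Delta(0)$ is the same for all the random instances.

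\emph{4) An idealized run.} The straggler set $S$ will be constant, so only evaluations by workers outside $S$ can affect the output. Call these \emph{queries}. The queries of a step, the decision to stop, and the output are functions of the random seed and the answers in earlier steps.

Let $T=(K+1)\ell'/8$. The idealized run has a counter $k$, initially $0$. While the counter is $k$, queries are answered with all links beyond $k+1$ deleted. If some query of a step goes to a partition that was given link $k+1$, the counter increases by one at the end of that step. The run ends when the scheme stops, the counter reaches $K+1$, or $\lfloor T\rfloor$ steps have passed. If the scheme stops with counter at most $K$, we treat its output as one more query.

Fix the seed and the assignment of links. If the counter is $k$ after $t$ steps, then all answers so far involve only $u_1,\dots,u_k$. So this event, and the next queries on it, are determined by $u_1,\dots,u_k$. Given these vectors, each $u_j$ with $j>k$ is uniform on the unit sphere of their orthogonal complement. Such a query $\beta$ therefore has $\E\langle u_j,\beta\rangle^2\le\|\beta\|^2/(p-N)$, conditionally on $u_1,\dots,u_k$.

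By Markov's inequality and a union bound over steps, queries, $k$, and $j$, every query made at counter $k$ is $k$-blind, except with probability at most
\[
\frac{4(n+1)(T+1)N^2}{\delta^2(p-N)} .
\]
Choose $p$ so that this is at most $1/8$. At a $k$-blind point, all links beyond $k+1$ have zero gradient. By induction on the steps, outside the exceptional event the true run agrees with the idealized run for as long as the latter lasts.

\emph{5) The counter is slow.} We show that the idealized counter reaches $K+1$ with probability at most $1/2$. In the first use of the construction, $T<K+1$, so this is immediate for any $S$. Consider the second use.

In case (a), let $A$ contain all partitions and let $S$ be any $s$ workers. In case (b), let $A$ contain the partitions of one group and let $S$ be all but one of its workers. In both cases, at most $|A|/\ell$ partitions of $A$ are queried per step. Give link $j$ to partition $\sigma_j$, where the $\sigma_j$ are independent and uniform on $A$.

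Let phase $k$ consist of the steps that begin with counter $k$. Call it \emph{short} if it occurs and the counter increases within its first $\ell/4$ steps. Condition on the seed, the $u_j$, and $\sigma_1,\dots,\sigma_k$. These determine the run up to the start of phase $k$. They also determine a continuation in which all answers use only links $1,\dots,k$. Phase $k$ makes the queries of this continuation up to and including the first step that queries $\sigma_{k+1}$. As $\sigma_{k+1}$ is still uniform on $A$, the phase is short with probability at most $1/4$. If the counter reaches $K+1$ within $T=(K+1)\ell/8$ steps, then at least half of the phases $0,\dots,K$ are short. By Markov's inequality, this has probability at most $1/2$.

In case (c), the schedule does not depend on the instance or on $S$. One of the $c$ partitions of $W_0$, say $D_i$, is scheduled on $W_0$ at most $T/c$ times in expectation during the first $\lfloor T\rfloor$ steps. Give all links to $D_i$, and let $S$ be its other $s$ holders. The counter increases only when $W_0$ evaluates $D_i$. It therefore reaches $K+1$ with probability at most $T/(c(K+1))=1/8$.

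\emph{6) Conclusion.} Suppose that the cost is at most $T/8$. The true run then takes more than $T$ steps with probability at most $1/8$. By parts 4 and 5, its output is $K$-blind with probability at least $1-\frac18-\frac18-\frac12=\frac14$. Averaging~\eqref{eq:blind} over the instance gives
\[
\E\Delta(\hat\beta)\ge q^{2K}\Delta(0)/48>\epsilon\Delta(0),
\]
which contradicts $\epsilon$-accuracy. So the cost exceeds $(K+1)\ell'/64$. By the maximality of $K$ and~\eqref{eq:logq},
\[
K+1\ge\max\Big\{1,\ \frac{\ln(1/(48\epsilon))}{20\ln(1+\sqrt{\nu/\kappa})}\Big\}.
\]
For $\epsilon\le1/100$ we have $\ln\frac1{48\epsilon}\ge\frac17\ln\frac1\epsilon$. The first use of the construction thus gives cost $\Omega(\sqrt\kappa\ln\frac1\epsilon)$, and the second gives $\Omega(\ell+\frac\ell\Lambda\ln\frac1\epsilon)$. Averaging the two bounds proves the theorem. \hfill$\blacksquare$

\end{document}
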